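\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{\textbf{A short proof of asymptotic unbiasedness for the model selection criterion based on R\'enyi's pseudodistance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felipe, Jaenada, Miranda and Pardo proposed a robust model selection criterion for independent but not identically distributed observations. Their main theorem says that it is unbiased for the expected discrepancy of the fitted model. This is false as an exact identity and has to be read asymptotically. We prove the asymptotic statement from one deterministic inequality and a truncation argument, with no limit law and no moment bounds for the estimator. Under the original conditions, read uniformly in the sample size, the error of the criterion is a variable of mean zero plus $o_P(1/n)$. Under one further second moment condition the bias itself is $o(1/n)$, and an example shows that this condition cannot be dropped. The results on restricted models also receive a short proof.
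\end{abstract}

\section{Introduction}

A model fitted to a sample tends to describe that sample better than it will describe new data. An information criterion compensates for this with a penalty, and the penalty is justified by showing that it removes the leading term of the bias.

The first criterion of this kind is due to Akaike \cite{aka}. Takeuchi \cite{tak} found the penalty for misspecified models, and Konishi and Kitagawa \cite{kk} allowed estimators other than maximum likelihood. Robust criteria were built from the density power divergence in \cite{mlk,kh} and from R\'enyi's pseudodistance (RP) in \cite{tkt}. Felipe, Jaenada, Miranda and Pardo \cite{fjmp} extended the last of these to independent but not identically distributed observations (i.n.i.d.o.). Their main result, Theorem 7 in the arXiv numbering that we follow, states that under conditions C1--C8
\begin{equation}\label{claim}
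E[RP_{NH}(\hth)]=E[H(\hth)].
\end{equation}
Here $RP_{NH}$ is the criterion, $\hth$ is the minimum RP estimator (MRPE) and $H$ is the theoretical objective function.

The argument in \cite{fjmp} follows the customary route, which is still in use (see \cite{gm}). The theoretical and empirical objective functions are expanded about two different points. The asymptotic normality of $\hth$ is imported from \cite{cjp}, the limit law of a quadratic form is obtained from \cite{dg}, and expectations are taken as if the remainders were uniformly integrable. For related criteria this last step has been justified through moment bounds for the estimator. These rest on bounds for inverse information matrices \cite{fw,ci} or on large deviation inequalities \cite{yos,ms}. Generalized linear models are treated in \cite{ll}.

The purpose of this paper is to give a complete proof that needs none of these tools. We expand the \emph{difference} of the two objective functions and compare it, for every sample, with a quadratic form in a plain average. The mean of that form is exactly the penalty, and the error is bounded by other plain averages. Consistency of $\hth$ comes out of the same inequality.

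Several ingredients are known. The splitting of the error into a centred term and a quadratic form appears in \cite[Chapter 2]{ch}. Inequality (\ref{basic}) below is the usual starting point for rates of M-estimators \cite[Chapter 5]{vdv}. The closest work in technique is that of Zhang, Duchi and Wainwright \cite{zdw}, who control the estimation error by the gradient on an event where the empirical Hessian behaves well. They study mean squared errors for convex losses and identically distributed data, with eighth moments.

We do not prove (\ref{claim}) literally, because it is false (Section \ref{ex1}). The argument in \cite{fjmp} discards remainders, and what it aims at is equality up to terms negligible against the penalty, which is of order $1/n$. Theorem \ref{main} proves this under C1--C8 outside events of vanishing probability, which a limit law cannot detect. It also controls those events under a second moment condition C9. Without C9 they can dominate the expectation (Section \ref{ex2}).

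Section 2 fixes the notation and the conditions. Section 3 contains the proof and three examples. Section 4 deals with restricted models, and Section 5 concludes.

\section{The minimum RP estimator and the regularity conditions}

The theorem concerns each candidate model separately, so we fix one. Let $Y_1,\dots,Y_n$ be independent with densities $g_i$, modelled by $f_i(y,\theta)$, $\theta\in\Theta\subset\mathbb{R}^p$. For $\alpha>0$ put
\[
\widehat V_i(y,\theta)=\frac1\alpha-\frac{f_i(y,\theta)^\alpha}{\alpha\left(\int f_i(x,\theta)^{\alpha+1}dx\right)^{\alpha/(\alpha+1)}},
\]
and for $\alpha=0$ put $\widehat V_i=-\log f_i$. The empirical and theoretical objective functions are
\[
H_n(\theta)=\frac1n\sum_{i=1}^n\widehat V_i(Y_i,\theta),\qquad H(\theta)=E[H_n(\theta)].
\]
The best-fitting parameter $\theta_0$ minimizes $H$. Both $H$ and $\theta_0$ may depend on $n$. Let
\[
\Psi_n(\theta)=E[\nabla^2H_n(\theta)],\qquad
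\Omega_n(\theta)=\frac1n\sum_{i=1}^n\mathrm{Var}\big[\nabla\widehat V_i(Y_i,\theta)\big],
\]
and write $\Psi=\Psi_n(\theta_0)$, $\Omega=\Omega_n(\theta_0)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants that depend neither on $n$ nor on the sample.

As in \cite{fjmp}, $\theta_0$ is an interior point. We fix $\delta>0$ and a compact convex set $K\subset\Theta$ that contains the ball of radius $\delta$ about $\theta_0$ for all $n$.

\begin{definition}
The {\bf MRPE} $\hth$ is a measurable minimizer of $H_n$ on $K$. The {\bf $RP_{NH}$-criterion} is
\[
RP_{NH}(\hth)=H_n(\hth)+\frac1nT(\hth),\qquad T(\theta)=\tr\big(\Omega_n(\theta)\Psi_n(\theta)^{-1}\big).
\]
\end{definition}

Remark \ref{global} relates this to minimization over all of $\Theta$. A sequence $(Z_i)$ is \emph{Ces\`aro uniformly integrable} (CUI) if
\[
\lim_{N\to\infty}\ \sup_n\frac1n\sum_{i=1}^nE\big[|Z_i|\ind{|Z_i|>N}\big]=0.
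\]
The conditions of \cite{fjmp} are the following, with C6 and C7 written in their standard forms.

\begin{description}
\item[C1--C3.] The densities have a common support, $\widehat V_i(y,\cdot)$ is three times differentiable, and $\nabla H=E[\nabla H_n]$, $\nabla^2H=\Psi_n$.
\item[C4.] Each matrix $E[\nabla^2\widehat V_i(Y_i,\theta_0)]$ is positive definite.
\item[C5.] Each third derivative $\partial_{jkl}\widehat V_i(y,\theta)$ is dominated on $\Theta$ by a function $M^{(i)}_{jkl}(y)$ whose expectation is bounded in $i$.
\item[C6.] For each $\theta$, the partial derivatives of $\widehat V_i(Y_i,\theta)$ of orders one to three are CUI.
\item[C7.] The vectors $G_i=\Omega^{-1/2}\nabla\widehat V_i(Y_i,\theta_0)$ satisfy Lindeberg's condition: for every $t>0$, $n^{-1}\sum_iE[|G_i|^2\ind{|G_i|>t\sqrt n}]\to0$.
\item[C8.] The functions $\Psi_n^{-1}$ and $\Omega_n$ are continuous on $\Theta$.
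\end{description}

We read C8 uniformly in $n$: on $K$, both sequences are bounded and equicontinuous. This is automatic when $f_i$ and $g_i$ do not depend on $i$. Some such uniformity is implicit in \cite{fjmp}, where these matrices are used as limits.

The conditions have three immediate consequences.

First, $T$ is bounded and equicontinuous on $K$. Since $\Omega$ is bounded, Lindeberg's condition also holds for the vectors $\nabla\widehat V_i(Y_i,\theta_0)$.

Second, by C8 the eigenvalues of $\Psi_n$ on $K$ have modulus at least some constant $2c>0$. They are continuous, and positive at $\theta_0$ by C4, so they are at least $2c$ throughout $K$. As $\nabla H(\theta_0)=0$,
\begin{equation}\label{growth}
H(\theta)-H(\theta_0)\ge c\,|\theta-\theta_0|^2\quad(\theta\in K),\qquad \|\Psi^{-1}\|\le\frac1{2c}.
\end{equation}

Third, by C5 the Hessian of $\widehat V_i(Y_i,\cdot)$ is Lipschitz on $K$ with constant $M_i=\sum_{j,k,l}M^{(i)}_{jkl}(Y_i)$, and $E[M_i]\le\mu$ for some constant $\mu$. Hence $\nabla^2H$ is $\mu$-Lipschitz on $K$.

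\section{Asymptotic unbiasedness of the criterion}

The proof works with three quantities:
\[
\Delta=H_n-H,\qquad S=\nabla\Delta(\theta_0)=\nabla H_n(\theta_0),\qquad \eps=\max_{\theta\in K}\|\nabla^2\Delta(\theta)\|.
\]
The first lemma involves no probability.

\begin{lemma}\label{det}
Let $h=\hth-\theta_0$. If $\eps\le c$, then $|h|\le2|S|/c$. For every sample,
\begin{equation}\label{key}
\big|\Delta(\hth)-\Delta(\theta_0)+S^T\Psi^{-1}S\big|\le C|S|^2\min\{1,\eps+|S|\}+C\eps\ind{\eps>c}.
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula, $|\Delta(\hth)-\Delta(\theta_0)-S^Th|\le\eps|h|^2/2$. Since $H_n(\hth)\le H_n(\theta_0)$, (\ref{growth}) gives
\begin{equation}\label{basic}
c|h|^2\le H(\hth)-H(\theta_0)\le\Delta(\theta_0)-\Delta(\hth)\le|S||h|+\eps|h|^2/2,
\end{equation}
which proves the first claim. The same formula bounds the left side of (\ref{key}) by
\[
D=|S|\,|h+\Psi^{-1}S|+\eps|h|^2/2.
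\]

Let $\gamma=\min\{1,c,c\delta/2\}$. If $\eps+|S|<\gamma$, then $|h|\le2|S|/c<\delta$. Thus $\hth$ is interior to $K$ and $\nabla H(\hth)+\nabla\Delta(\hth)=0$. The first summand is within $\mu|h|^2$ of $\Psi h$, and the second is within $\eps|h|$ of $S$. Hence $|\Psi h+S|\le\mu|h|^2+\eps|h|$, and $D\le C|S|^2(\eps+|S|)$.

Otherwise the minimum in (\ref{key}) is at least $\gamma$, and it suffices to show that $D\le C|S|^2+C\eps\ind{\eps>c}$. For $\eps\le c$ this follows from the first claim. For $\eps>c$, the bound $|h|\le\mathrm{diam}\,K$ gives $D\le C(|S|^2+1+\eps)$, and $1<\eps/c$.
\end{proof}

The second lemma records two standard facts about averages; for (i), see also \cite{cha}.

\begin{lemma}\label{avg}
Let $Z_1,\dots,Z_n$ be independent real random variables, which may depend on $n$, and let $\overline Z=n^{-1}\sum_i(Z_i-E[Z_i])$.
\begin{enumerate}
\item[(i)] If the $Z_i$ are CUI, then $E|\overline Z|\to0$.
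\item[(ii)] If $nE[\overline Z^2]$ is bounded and $n^{-1}\sum_iE[Z_i^2\ind{|Z_i|>\sqrt n}]\to0$, then $nE[\overline Z^2\xi_n]\to0$ for any random variables $\xi_n\in[0,1]$ with $\xi_n=o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Truncation at $N$ gives $E|\overline Z|\le N/\sqrt n+2n^{-1}\sum_iE[|Z_i|\ind{|Z_i|>N}]$. Let $n\to\infty$ and then $N\to\infty$.

(ii) Write $\sqrt n\,\overline Z=U+V$, where $U$ and $V$ are the centred contributions of $Z_i\ind{|Z_i|\le\sqrt n}$ and $Z_i\ind{|Z_i|>\sqrt n}$. Then $E[V^2]\to0$, so $E[U^2]$ is bounded. The summands of $U$ are independent, centred and bounded by $2$, so $E[U^4]\le3E[U^2]^2+4E[U^2]\le C$. Therefore
\[
nE[\overline Z^2\xi_n]\le2\big(E[U^4]E[\xi_n^2]\big)^{1/2}+2E[V^2]\to0,
\]
as required.
\end{proof}

The following condition is used only in the last part of the theorem. In the identically distributed case it asks for finite second moments, where C5 and C6 ask for first moments.

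\begin{description}
\item[C9.] The sequences $M_i^2$ and $(\partial_{jk}\widehat V_i(Y_i,\theta))^2$ are CUI, for all $j,k$ and $\theta\in K$.
\end{description}

\begin{theorem}\label{main}
Under {\bf C1--C8},
\begin{equation}\label{exp}
n\big[RP_{NH}(\hth)-H(\hth)\big]=W_n+R_n,\qquad E[W_n]=0,\quad R_n=o_P(1),
\end{equation}
and $E[RP_{NH}(\hth)]-E[H(\hth)]\to0$. Moreover, the relation
\begin{equation}\label{unb}
E[RP_{NH}(\hth)]=E[H(\hth)]+o(1/n)
\end{equation}
holds after $\hth$ is redefined on events whose probability tends to zero. If {\bf C9} also holds, then (\ref{unb}) holds for $\hth$ itself.
\end{theorem}

\begin{proof}
The left side of (\ref{exp}) is $n\Delta(\hth)+T(\hth)$, which is the sum of
\begin{align*}
W_n&=n\Delta(\theta_0)+T(\theta_0)-nS^T\Psi^{-1}S,\\
R_n&=T(\hth)-T(\theta_0)+n\big[\Delta(\hth)-\Delta(\theta_0)+S^T\Psi^{-1}S\big].
\end{align*}
We have $E[\Delta(\theta_0)]=0$, $E[S]=0$ and, by independence, $nE[SS^T]=\Omega$. Hence $E[nS^T\Psi^{-1}S]=T(\theta_0)$ and $E[W_n]=0$.

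Given $\eta>0$, take a finite $\eta$-net $F\subset K$. Let $\overline M$ be the centred average of the $M_i$. As $\nabla^2\Delta$ is Lipschitz with constant $2\mu+|\overline M|$,
\begin{equation}\label{net}
\eps\le2\mu\eta+\rho,\qquad \rho=\eta|\overline M|+\sum_{\theta\in F}\sum_{j,k}|\partial_{jk}\Delta(\theta)|.
\end{equation}
By Lemma \ref{avg}(i), C6 and $E|\overline M|\le2\mu$, we get $\limsup E[\eps]\le4\mu\eta$. Thus $E[\eps]\to0$.

Since also $E|S|^2=O(1/n)$, Lemma \ref{det} gives $h=o_P(1)$, and so $E|T(\hth)-T(\theta_0)|\to0$. Now use (\ref{key}), and apply Lemma \ref{avg}(ii) to each coordinate of $S$ with $\xi_n=\min\{1,\eps+|S|\}$. This yields
\begin{equation}\label{rem}
|R_n|\le R_n'+Cn\eps\ind{\eps>c},\qquad R_n'\ge0,\quad E[R_n']\to0.
\end{equation}
As $\Pr(\eps>c)\to0$ and $E[\eps]\to0$, it follows that $R_n=o_P(1)$ and $E|R_n|=o(n)$. This proves the first sentence of the theorem.

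If $\hth$ is replaced by $\theta_0$ on $\{\eps>c\}$, then $R_n$ becomes $nS^T\Psi^{-1}S$ on that event. By (\ref{rem}) and Lemma \ref{avg}(ii) with $\xi_n=\ind{\eps>c}$, we then have $E|R_n|\to0$, which gives (\ref{unb}).

Finally, assume C9 and fix $\eta$ with $4\mu\eta\le c$. On $\{\eps>c\}$, (\ref{net}) gives $\eps\le2\rho$, and so $\eps\le\eps^2/c\le4\rho^2/c$. Now $\rho$ is a sum of a fixed number of absolute values of centred averages, and by C9 Lemma \ref{avg}(ii) applies to each of them. Hence $nE[\rho^2\ind{\eps>c}]\to0$, and (\ref{rem}) gives $E|R_n|\to0$.
\end{proof}

\begin{remark}\label{global}\rm
If $\Theta$ is compact and convex, we may take $K=\Theta$, and $\hth$ is the global minimizer used in \cite{fjmp}. For $\alpha>0$ this covers every closed convex $\Theta$. Indeed, C4 and C8 make $H$ strictly convex on $\Theta$, so it grows at least linearly far from $\theta_0$, and $H\le1/\alpha$ forces $\Theta$ to be bounded.

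For any other $\Theta$, the argument of \cite{fjmp} presupposes a consistent solution of $\nabla H_n=0$. Such a solution equals $\hth$ with probability tending to one, because $H_n$ is strictly convex on $K$ when $\eps\le c$. So it satisfies (\ref{exp}), and it satisfies (\ref{unb}) after redefinition on events of vanishing probability.
\end{remark}

\subsection{Example: The exact identity fails}\label{ex1}

Let $\alpha=0$, $f_i(\cdot,\theta)=\mathcal N(\theta,1)$, $g_i=\mathcal N(0,1)$ and $\Theta=K=[-1,1]$. Then C1--C9 hold and $T=1$. If $A$ is the sample mean, then $\Delta(\theta)=\Delta(0)-A\theta$, and $\hth$ is the point of $[-1,1]$ nearest to $A$. Since $E[A^2]=1/n$, for every $n$ we have
\[
E[RP_{NH}(\hth)]-E[H(\hth)]=E[A(A-\hth)]=E\big[|A|(|A|-1)_+\big]>0.
\]

\subsection{Example: Condition C9 cannot be dropped}\label{ex2}

Fix any $\alpha>0$ and let $\Theta=K$ be the closed unit ball of $\mathbb{R}^4$. Let $\varphi\ge0$ be smooth and supported in that ball, with $\varphi(0)=1$. For $y=(x,u,s)\in\mathbb{R}^4\times[-2,2]^4\times(0,1)$ put $\tau=1-\log s$ and
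\[
w(y,\theta)=e^{-|x-\theta|^2/2}\big[1+\tau^5\varphi(\tau(u-\theta))\big].
\]
By translation invariance, every positive power of $w$ has a finite Lebesgue integral that does not depend on $\theta$. So the model $f_i\propto w^{1/\alpha}$ has $\widehat V_i=1/\alpha-aw$ for a constant $a>0$. Under the true law, the same for all $i$, let $x$ be standard normal, $u$ uniform and $\Pr(\tau>t)=t^{-9}$ for $t\ge1$, all independent. (A measure-preserving change of variables makes $y$ real-valued if desired.)

We check the conditions. The mean of $w(Y,\theta)$ is $be^{-|\theta|^2/4}$ for a constant $b>0$, so $\theta_0=0$ and $\Psi_n$ is continuous and positive definite on $\Theta$. The derivatives of $w$ up to order three are bounded by $C\tau^8$, which is integrable. Given $\tau$, the term with $\varphi$ and its gradient vanish outside an event of probability $C\tau^{-4}$. Hence $w$ and $\nabla w$ have second moments at most $CE[\tau^{12-4}]<\infty$. The joint law of the bracket and its gradient does not depend on $\theta$, so $\Omega_n$ is continuous. Finally, $\Omega$ is nonsingular because $\nabla w(y,0)=xe^{-|x|^2/2}$ when $|u|>1$. Thus C1--C8 hold.

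With probability of order $n\cdot n^{-9/5}=n^{-4/5}$, some observation has $|x_i|\le1$, $|u_i|\le1$ and $\tau_i^5\ge e^2(b+2)n$. In that case $n^{-1}\sum_jw(Y_j,u_i)\ge b+2$. By Chebyshev's inequality, $n^{-1}\sum_jw(Y_j,0)\le b+1$ except with probability $O(1/n)$. When both events occur, the nonnegative variable $H_n(0)-H_n(\hth)$ is at least $a$. Since $H(\hth)\ge H(0)=E[H_n(0)]$, there is $c'>0$ such that
\[
E[H(\hth)]-E[RP_{NH}(\hth)]\ge E[H_n(0)-H_n(\hth)]-C/n\ge c'n^{-4/5}-C/n.
\]
The bias is therefore of larger order than the penalty, and (\ref{unb}) fails.

\subsection{Example: The multiple linear regression model}

Let $Y_i\sim\mathcal N(x_i^T\beta_0,\sigma_0^2)$, $\theta=(\beta,\sigma)$ and $\alpha>0$. Suppose that the $x_i$ are bounded, and that the least eigenvalue of $n^{-1}\sum_ix_ix_i^T$ stays away from zero for large $n$. Let $K\subset\{\sigma>0\}$.

Here C4 and C8 may fail. However, the proof of Theorem \ref{main} used them only to obtain (\ref{growth}), a bound on $\Omega$, and a bounded equicontinuous $T$ with $T(\theta_0)=\tr(\Omega\Psi^{-1})$. These can be checked directly.

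The derivatives of $\widehat V_i$ up to order three are bounded on $K$, uniformly in $y$ and $i$. This gives C5, C6, C9, Lindeberg's condition and the bound on $\Omega$. A Gaussian integral gives $E[\widehat V_i(Y_i,\theta)]=1/\alpha-k\,q(x_i^T(\beta-\beta_0),\sigma)$, where $k>0$ is constant and
\[
q(t,\sigma)=\frac{\sigma^{1/(\alpha+1)}}{\sqrt{\sigma^2+\alpha\sigma_0^2}}\exp\left(-\frac{\alpha t^2}{2(\sigma^2+\alpha\sigma_0^2)}\right).
\]
The only maximum of $q$ is at $(0,\sigma_0)$, and it is nondegenerate. So on compact sets $q(0,\sigma_0)-q(t,\sigma)\ge c'(t^2+(\sigma-\sigma_0)^2)$ for some $c'>0$, and averaging over $i$ gives (\ref{growth}). When the penalty is computed under the fitted model, as in \cite[Section 3.1]{fjmp}, $T$ is a fixed multiple of $\sigma^{-\alpha/(\alpha+1)}$ and has the required properties. Hence (\ref{unb}) holds for the MRPE on $K$.

\section{Restricted models}

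Inequality (\ref{basic}) also leads quickly to Theorems 9 and 11 of \cite{fjmp}. In place of the inversion of a bordered matrix we use an orthogonal projection, as is classical for likelihood ratios (\cite{che}, \cite[Chapter 16]{vdv}).

Let $\mathbf m:\mathbb{R}^p\to\mathbb{R}^r$ have a continuous derivative $\mathbf M(\theta)=\partial\mathbf m^T/\partial\theta$ of rank $r$. The restricted MRPE $\tth$ minimizes $H_n$ on $\{\theta\in K:\mathbf m(\theta)=0\}$. Its criterion is $RP^R_{NH}(\tth)=H_n(\tth)+T^R(\tth)/n$, where $T^R$ is the penalty of the restricted model. By C8 for that model, $T^R$ is bounded and equicontinuous. With $\mathbf M=\mathbf M(\theta_0)$, put
\[
B=\Psi^{-1}\mathbf M(\mathbf M^T\Psi^{-1}\mathbf M)^{-1}\mathbf M^T\Psi^{-1}.
\]
As these matrices depend on $n$, we say that two sequences have the same asymptotic distribution if the expectations of every bounded continuous function of them differ by $o(1)$.

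\begin{theorem}
Under {\bf C1--C8}, if $\mathbf m(\theta_0)=0$, then
\[
\sqrt n(\tth-\theta_0)=(B-\Psi^{-1})\sqrt n\,S+o_P(1).
\]
Moreover, $L=2n[RP_{NH}(\hth)-RP^R_{NH}(\tth)]$ has the same asymptotic distribution as
\[
\sum_{j=1}^r\lambda_jZ_j^2+2T(\theta_0)-2T^R(\theta_0),
\]
where the $Z_j$ are independent standard normal variables and the $\lambda_j$ are the nonzero eigenvalues of $-B\Omega$.
\end{theorem}

\begin{proof}
The matrix $\Psi$ is bounded by C5 and C6, and $\Psi^{-1}$ by (\ref{growth}). The singular values of $\mathbf M(\theta)$ are bounded and bounded away from zero on $K$.

Since $H_n(\tth)\le H_n(\theta_0)$, inequality (\ref{basic}) holds for $\tth$ too. So both estimators are within $O_P(n^{-1/2})$ of $\theta_0$, and are interior to $K$ with probability tending to one. Let $\theta$ be either of them, and put $z=\sqrt n\,\Psi^{-1/2}S$ and $u=\sqrt n\,\Psi^{1/2}(\theta-\theta_0)$. Between $\theta_0$ and $\theta$ we have $\|\nabla^2H_n-\Psi\|\le\eps+\mu|\theta-\theta_0|=o_P(1)$. Therefore
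\begin{align*}
\sqrt n\,\Psi^{-1/2}\nabla H_n(\theta)&=z+u+o_P(1),\\
2n[H_n(\theta)-H_n(\theta_0)]&=|z+u|^2-|z|^2+o_P(1).
\end{align*}
For $\theta=\hth$ the gradient vanishes, so $z+u=o_P(1)$.

Now take $\theta=\tth$. The matrix $\Pi=\Psi^{1/2}B\Psi^{1/2}$ is the orthogonal projection onto the range of $\Psi^{-1/2}\mathbf M$. From $\mathbf m(\tth)=\mathbf m(\theta_0)$ we get $\sqrt n\,\mathbf M^T(\tth-\theta_0)=o_P(1)$, so $\Pi u=o_P(1)$. Lagrange's condition reads $\sqrt n\,\nabla H_n(\tth)=\mathbf M(\tth)\nu$, where $\nu=O_P(1)$ because the left side is $O_P(1)$. As $\mathbf M(\tth)=\mathbf M+o_P(1)$, this gives $(I-\Pi)(z+u)=o_P(1)$. Together,
\[
z+u=\Pi z+o_P(1).
\]
This is the first claim. Since $|\Pi z|^2=nS^TBS$, it also gives
\[
L=-nS^TBS+2T(\theta_0)-2T^R(\theta_0)+o_P(1).
\]

Every subsequence has a further subsequence along which $B$, $\Omega$ and the two penalties converge. Along it, the Lindeberg--Feller theorem \cite[Proposition 2.27]{vdv} shows that $\sqrt n\,S$ tends in law to $\mathcal N(0,\lim\Omega)$. We may thus replace $\sqrt n\,S$ by $\Omega^{1/2}Z$, with $Z$ standard normal. The second claim follows by diagonalizing the symmetric matrix $-\Omega^{1/2}B\Omega^{1/2}$, which has rank $r$ and the same eigenvalues as $-B\Omega$.
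\end{proof}

\section{Conclusions}

The penalty of the $RP_{NH}$-criterion comes from the exact identity $E[nS^T\Psi^{-1}S]=\tr(\Omega\Psi^{-1})$. Inequality (\ref{key}) turns this identity into asymptotic unbiasedness, with no distribution theory for the MRPE. The original conditions, read uniformly in $n$, give a bias of order $o(1/n)$ once the MRPE is modified on events of vanishing probability. Second moments make the modification unnecessary. The examples show that neither the error term nor the added condition can simply be omitted. The central limit theorem is needed only to compare a model with a restricted one. The two proofs never use the particular form of $\widehat V_i$, so they apply equally to Takeuchi's criterion and to criteria based on the density power divergence.

\begin{thebibliography}{99}

\bibitem{aka} H. Akaike (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281. Akad\'emiai Kiad\'o.

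\bibitem{cjp} E. Castilla, M. Jaenada and L. Pardo (2022). Estimation and testing on independent not identically distributed observations based on R\'enyi's pseudodistances. \emph{IEEE Trans. Inform. Theory} 68, 4588--4609.

\bibitem{ci} N. H. Chan and C.-K. Ing (2011). Uniform moment bounds of Fisher's information with applications to time series. \emph{Ann. Statist.} 39, 1526--1550.

\bibitem{cha} T. K. Chandra (1989). Uniform integrability in the Ces\`aro sense and the weak law of large numbers. \emph{Sankhy\=a A} 51, 309--317.

\bibitem{che} H. Chernoff (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

\bibitem{ch} G. Claeskens and N. L. Hjort (2008). \emph{Model Selection and Model Averaging}. Cambridge University Press.

\bibitem{dg} J. J. Dik and M. C. M. de Gunst (1985). The distribution of general quadratic forms in normal variables. \emph{Statist. Neerlandica} 39, 14--26.

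\bibitem{fjmp} A. Felipe, M. Jaenada, P. Miranda and L. Pardo (2024). Model selection for independent not identically distributed observations based on R\'enyi's pseudodistances. \emph{J. Comput. Appl. Math.} 440, 115630. Statements are cited from arXiv:2304.05491.

\bibitem{fw} D. F. Findley and C.-Z. Wei (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. \emph{J. Multivariate Anal.} 83, 415--450.

\bibitem{gm} U. Goswami and S. Mondal (2026). Exponential-polynomial divergence-based robust information criterion for linear panel data models and neural networks with applications in industrial energy consumption and predictive maintenance data. arXiv:2603.23963.

\bibitem{kk} S. Konishi and G. Kitagawa (1996). Generalised information criteria in model selection. \emph{Biometrika} 83, 875--890.

\bibitem{kh} S. Kurata and E. Hamada (2018). A robust generalization and asymptotic properties of the model selection criterion family. \emph{Comm. Statist. Theory Methods} 47, 532--547.

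\bibitem{ll} J. Lv and J. S. Liu (2014). Model selection principles in misspecified models. \emph{J. R. Stat. Soc. B} 76, 141--167.

\bibitem{ms} H. Masuda and Y. Shimizu (2014). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. arXiv:1406.6751.

\bibitem{mlk} K. Mattheou, S. Lee and A. Karagrigoriou (2009). A model selection criterion based on the BHHJ measure of divergence. \emph{J. Statist. Plann. Inference} 139, 228--235.

\bibitem{tak} K. Takeuchi (1976). Distribution of information statistics and criteria for adequacy of models (in Japanese). \emph{Suri-Kagaku} 153, 12--18.

\bibitem{tkt} A. Toma, A. Karagrigoriou and P. Trentou (2020). Robust model selection criteria based on pseudodistances. \emph{Entropy} 22, 304.

\bibitem{vdv} A. W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{yos} N. Yoshida (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.

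\bibitem{zdw} Y. Zhang, J. C. Duchi and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 3321--3363.

\end{thebibliography}

\end{document}
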